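\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Overlapping Promises: A short proof of no-regret learning\\
against followers with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the repeated Stackelberg game of Hebbar and Langbort, in which
followers respond quantally to a weighted average of the leader's commitments.
Their main theorem bounds the regret of Follow-The-Perturbed-Leader in this
game, and most of its proof is spent showing that the commitments change slowly.
We prove this in a few lines, by bounding from below the probability mass that
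two commitments have in common. The algorithm, its tuning and its approximate
oracle are unchanged. The resulting bound implies the original one, constants
included, and lowers its dependence on the number $N$ of leader actions from
$N^{3/2}$ to $\sqrt N(1+\ln N)$.
\end{abstract}

\section{Introduction}

In a Stackelberg game (SG), a \emph{leader} (she) commits to a mixed strategy
and a \emph{follower} (he) reacts to it. A leader who meets many followers, and
does not know their types in advance, has to revise her commitment as she goes.
Hebbar and Langbort \cite{HL} study followers who remember these revisions and
react to her \emph{reputation}, a weighted average of everything she has
promised so far. They show that Follow-The-Perturbed-Leader (FTPL) has sublinear
regret against such followers, provided that they respond quantally and forget
quickly enough.

The reason is intuitive: if the commitments move slowly, then the reputation
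stays close to the current promise. However, the leader's payoff is not concave,
so a small change in her objective can move its maximizer a long way. Showing
that the random perturbation makes such jumps rare takes several pages in
\cite{HL}. This prompts the following question.

\medskip
\noindent\textbf{Q:} Is there a direct way to see that the leader's commitments
stay close to one another?
\medskip

Our answer uses the fact that commitments are probability vectors. Two of them,
$x$ and $\tilde x$, are close as soon as their \emph{overlap}
$\sum_i\min\{x_i,\tilde x_i\}$ is close to one. So a one-sided estimate on each
coordinate is enough.

\subsection{Road-map and Contributions}

Section~\ref{sec:prelim} recalls two elementary facts about FTPL, and
Section~\ref{sec:setup} describes the game. Section~\ref{sec:results} states the
regret bound (Theorem~\ref{thm:main}), which contains the main theorem of
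\cite{HL}, numbered Theorem~6 there. Our contribution is the overlap proof of
stability, Lemma~\ref{lem:stab} in Appendix~\ref{app:main}. The supporting facts
are known, and we prove them in Appendix~\ref{app:aux} so that the argument
relies on no outside result.

\subsection{Related Work}

\paragraph{Learning in Stackelberg Games}
Balcan et al.\ \cite{BBHP} studied regret against an adversarial sequence of
follower types, and the quantal response model is that of McKelvey and Palfrey
\cite{MP}. The memory model, the algorithm and the theorem considered here are
due to Hebbar and Langbort \cite{HL}.

\paragraph{Online Non-convex Learning}
For linear payoffs, Kalai and Vempala \cite{KV} derived the stability of FTPL
from the memorylessness of the exponential distribution. Agarwal, Gonen and
Hazan \cite{AGH} treated non-convex costs by shifting one coordinate of the
perturbation at a time and comparing the coordinatewise minimum and maximum of
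two decisions. Suggala and Netrapalli \cite{SN} reached square-root regret by
taking a shift proportional to the dimension and absorbing a fraction of the
distance being estimated. The proof in \cite{HL} extends their argument to
decisions several rounds apart, and their estimate is also the one used by
Charikar, Pabbaraju and Tewari \cite{CPT}. These arguments are the closest to
ours, and we borrow both the coordinate shift and the absorption step. We differ
in shifting downward and summing over the simplex, which makes their
monotonicity lemmas and case analysis unnecessary.

Hazan \cite[Theorem~14.2 and Lemma~14.3]{Hazan} gives another analysis of
non-convex FTPL, for general bounded decision sets and memory-less costs that
are Lipschitz in the Euclidean norm. It works through the optimal value of the
perturbed problem. Our stability proof needs no such potential function.

\paragraph{Online Learning with Memory}
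Charging the effect of memory to the learner's movement is a standard device;
see Anava, Hazan and Mannor \cite{AHM}. We apply it as in \cite{HL}.

\section{Preliminaries on online learning}\label{sec:prelim}

Let $\Delta_N$ be the probability simplex in $\R^N$, with vertices
$e_1,\dots,e_N$. Lipschitz constants always refer to $\|\cdot\|_\infty$. Fix
$\epsilon\ge0$. Given a continuous $f:\Delta_N\to\R$, the oracle returns a point
$\mathbb O_\epsilon(f)\in\Delta_N$ at which $f$ is at least $\max f-\epsilon$.
(We maximize payoffs, whereas \cite{HL} minimizes their negatives.)

Let $u^1,\dots,u^H:\Delta_N\to\R$ be continuous payoffs, fixed in advance. FTPL
draws one vector $\sigma\in\R^N$ with independent exponential coordinates of
rate $\nu>0$, and sets
\begin{equation}\label{eq:ftpl}
 x^t=\mathbb O_\epsilon(P^t),\qquad
 P^t(x)=\sum_{\tau<t}u^\tau(x)+\langle\sigma,x\rangle,\qquad t=1,\dots,H+1.
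\end{equation}
The point $x^{H+1}$ appears only in the analysis. So that expectations are
defined, the oracle's output is taken to be measurable in the perturbation. We
need two facts, both going back to \cite{KV}.

\begin{prop}[Be the leader]\label{prop:btl}
The decisions \eqref{eq:ftpl} satisfy
\[
 \max_{x\in\Delta_N}\sum_{t=1}^H u^t(x)\le
 \sum_{t=1}^H\E\big[u^t(x^{t+1})\big]+\frac{1+\ln N}{\nu}+\epsilon H.
\]
\end{prop}

\begin{prop}[Shifting the perturbation]\label{prop:shift}
For measurable $\phi:\R^N\to[0,1]$, any $c\ge0$ and any $i$,
\[
 \E[\phi(\sigma-ce_i)]\ge(1-\nu c)\,\E[\phi(\sigma)].
\]
\end{prop}

\section{Problem Setup}\label{sec:setup}

The model is that of \cite{HL}. For a matrix $A$ with columns $A_j$, we write
$\|A\|_1=\max_j\|A_j\|_1$ for the induced $1$-norm.

\subsection{Single-shot Stackelberg game}

The leader has $N$ actions and a nonzero payoff matrix
$U\in\R_{\ge0}^{N\times M}$. A follower has $M$ actions and a type
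$k\in\{1,\dots,K\}$, which determines his payoff matrix $V^k\in\R^{N\times M}$.
His quantal response to $z\in\Delta_N$, with rationality parameter $\eta>0$, is
the vector $y^k(z)\in\Delta_M$ given by
\[
 y^k_j(z)=\frac{\exp(\eta\langle V^k_j,z\rangle)}
               {\sum_{l=1}^M\exp(\eta\langle V^k_l,z\rangle)}.
\]
If the leader plays $x$ while he responds to $z$, she earns $x^\top Uy^k(z)$. Put
\[
 L=2\eta\max_k\|V^k\|_1,\qquad \Lambda=(1+L)\|U\|_1 .
\]
The following estimate from \cite{HL} is all that we use about the game.

\begin{claim}[Lipschitz payoffs]\label{claim:lip}
For every type $k$ and all $x,x',z,z'\in\Delta_N$,
\[
 \big|x^\top Uy^k(z)-{x'}^\top Uy^k(z')\big|
 \le\|U\|_1\big(\|x-x'\|_\infty+L\|z-z'\|_\infty\big).
\]
\end{claim}

\subsection{Repeated SG against followers with memory}

An oblivious adversary fixes types $k_1,\dots,k_H$. In round $t$ the leader
commits to $x^t$ and then learns $k_t$. The follower responds to her reputation
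\[
 z^t=\sum_{\tau=1}^t\frac{a_{t-\tau}}{b_t}\,x^\tau,\qquad
 b_t=\sum_{\tau=1}^t a_{t-\tau},
\]
where the weights $a_s$ are nonnegative and $a_0>0$. A leader who always plays
$x$ has reputation $x$, and so earns $u^t(x)=x^\top Uy^{k_t}(x)$ in round $t$.
By Claim~\ref{claim:lip}, each $u^t$ is $\Lambda$-Lipschitz. The regret against
the best constant commitment is
\[
 \mathrm{Regret}_M(H)=\max_{x\in\Delta_N}\sum_{t=1}^Hu^t(x)
 -\sum_{t=1}^H(x^t)^\top Uy^{k_t}(z^t).
\]

\section{Main Results}\label{sec:results}

\subsection{Learning against followers with memory}

Memory enters the bound through the average age of the commitments in $z^t$:
\[
 \theta_t=\sum_{\tau=1}^t\frac{a_{t-\tau}}{b_t}(t-\tau),\qquad
 \Theta_H=\sum_{t=1}^H\theta_t .
\]

\begin{thm}\label{thm:main}
Suppose that the leader follows \eqref{eq:ftpl} with
$u^t(x)=x^\top Uy^{k_t}(x)$. For every $\nu>0$,
\begin{equation}\label{eq:general}
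 \E[\mathrm{Regret}_M(H)]\le
 \frac{1+\ln N}{\nu}+4N\nu\Lambda^2(H+\Theta_H)+7\epsilon H.
\end{equation}
In particular, if $\overline\Theta\ge\Theta_H$ and
$\nu=\big(\Lambda\sqrt{50N(H+\overline\Theta)}\big)^{-1}$, then
\begin{equation}\label{eq:tuned}
 \E[\mathrm{Regret}_M(H)]\le
 8(1+\ln N)\,\Lambda\sqrt{N(H+\overline\Theta)}+7\epsilon H.
\end{equation}
\end{thm}

\noindent\textbf{Proof Sketch:}
Proposition~\ref{prop:btl} and Claim~\ref{claim:lip} reduce the problem to
bounding $\E\|x^t-x^\tau\|_\infty$. Imagine a toll $c$ on action $i$, and record
the mass that the oracle still puts on $i$ in round $t$. Any nearly optimal
strategy for the untolled problem puts almost that much mass on $i$, since
otherwise it would beat the oracle once the toll is charged. This applies to
both $x^t$ and $x^\tau$, so up to a small error the recorded masses sum to at
most their overlap. By Proposition~\ref{prop:shift}, that sum has expectation at
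least $1-\nu c$. Appendix~\ref{app:main} contains the complete proof.
\hfill$\square$

\medskip
The choice $\overline\Theta=\Theta_H$ is exactly the tuning of
\cite[Theorem~6]{HL}. The explicit form of that theorem, given in its appendix,
is\footnote{The main text of \cite{HL} writes $L$ for $1+L$ inside the
$O(\cdot)$, which is equivalent when $L$ is bounded away from zero. The $1$
cannot be dropped in general: for $N=2$, $M=K=H=1$, $U=(1,0)^\top$, $V^1=0$ and
$\epsilon=0$, we have $L=0$ and expected regret $1/2$.}
\[
 \E[\mathrm{Regret}_M(H)]\le10N\Lambda\sqrt{2N(H+\Theta_H)}+\epsilon(13H+1).
\]
This follows from \eqref{eq:tuned} because $1+\ln N\le N$. Allowing
$\overline\Theta>\Theta_H$ gives their Corollary~8, on imprecisely known
weights. Their Corollary~7 takes the following form.

\begin{coro}[Bounded memory]\label{cor:memory}
Tune $\nu$ as in Theorem~\ref{thm:main} with $\overline\Theta=\Theta_H$. The
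expected regret is at most $8(1+\ln N)\Lambda\sqrt{NBH}+7\epsilon H$ in each of
these cases:
\begin{enumerate}
 \item $B$ is a positive integer, $a_s=1$ for $s<B$, and $a_s=0$ for $s\ge B$;
 \item $a_s=\gamma^s$ with $0<\gamma<1$, and $B=(1-\gamma)^{-1}$.
\end{enumerate}
\end{coro}

\subsection{Comparison with the earlier proof}

The argument of \cite{SN,HL} writes $|x^t_i-x^\tau_i|$ as a maximum minus a
minimum. It then shows that raising $\sigma_i$ lifts the minimum nearly to the
old maximum. This takes two monotonicity lemmas, which compare two rounds at two
perturbations in four ways. The second lemma applies only when coordinate $i$
carries a large enough share of the distance. The expectation must therefore be
split over that event and its complement, conditionally on the other coordinates
of $\sigma$.

On the simplex the maximum is not needed, because the minima already determine
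the $\ell_1$ distance. A single tolled decision bounds both $x^t_i$ and
$x^\tau_i$ from below. The bound holds for every $\sigma$ and every $i$, so we
can sum it over $i$ and take one expectation.

\section{Limitations and Future work}

The overlap argument uses the simplex. This is the setting of the theorem, but
the stability estimates in \cite{SN,HL,Hazan} cover more general decision sets.
We keep the assumptions of \cite{HL}: an oblivious adversary, revealed types and
an oracle that may be expensive to implement. We do not revisit their separate
algorithm for memory-less followers, and we do not claim that the dependence on
$N$ in \eqref{eq:tuned} is optimal. It would be interesting to know whether the
argument survives when the leader sees only the followers' actions.

\begin{thebibliography}{9}

\bibitem{HL}
V.~Hebbar and C.~Langbort.
Responding to promises: No-regret learning against followers with memory.
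arXiv:2410.07457, 2024.

\bibitem{BBHP}
M.-F.~Balcan, A.~Blum, N.~Haghtalab, and A.~D.~Procaccia.
Commitment without regrets: Online learning in Stackelberg security games.
In \emph{ACM Conference on Economics and Computation}, pages 61--78, 2015.

\bibitem{MP}
R.~D.~McKelvey and T.~R.~Palfrey.
Quantal response equilibria for normal form games.
\emph{Games and Economic Behavior}, 10(1):6--38, 1995.

\bibitem{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem{AGH}
N.~Agarwal, A.~Gonen, and E.~Hazan.
Learning in non-convex games with an optimization oracle.
In \emph{Conference on Learning Theory}, pages 18--29, 2019.

\bibitem{SN}
A.~S.~Suggala and P.~Netrapalli.
Online non-convex learning: Following the perturbed leader is optimal.
In \emph{Algorithmic Learning Theory}, pages 845--861, 2020.

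\bibitem{CPT}
M.~Charikar, C.~Pabbaraju, and A.~Tewari.
From non-convex to strongly convex: Curvature-adaptive FTPL for online
optimization. arXiv:2606.02948, 2026.

\bibitem{Hazan}
E.~Hazan.
\emph{Introduction to Online Convex Optimization}, Chapter~14.
arXiv:1909.05207, version available in January 2027.

\bibitem{AHM}
O.~Anava, E.~Hazan, and S.~Mannor.
Online learning for adversaries with memory: Price of past mistakes.
\emph{Advances in Neural Information Processing Systems}, 28, 2015.

\end{thebibliography}

\appendix

\section{Proofs for the Supporting Results}\label{app:aux}

\subsection{Proof of Proposition~\ref{prop:btl}}
Since $P^{t+1}=P^t+u^t$, the oracle's guarantee gives
\[
 \max P^{t+1}\le P^{t+1}(x^{t+1})+\epsilon\le\max P^t+u^t(x^{t+1})+\epsilon .
\]
Sum over $t=1,\dots,H$ and take expectations. At one end,
$\max P^{H+1}\ge\max_x\sum_tu^t(x)$ because $\sigma\ge0$. At the other,
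$\max P^1=\max_i\sigma_i$, and a union bound gives
$\E\max_i\sigma_i\le\int_0^\infty\min\{1,Ne^{-\nu s}\}\,ds=(1+\ln N)/\nu$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:shift}}
The event $\sigma_i\ge c$ has probability $e^{-\nu c}\ge1-\nu c$. Conditionally
on it, $\sigma-ce_i$ has the original law of $\sigma$, by memorylessness. The
complementary event contributes a nonnegative amount. \hfill$\square$

\subsection{Proof of Claim~\ref{claim:lip}}
Let $q(s)=y^k(z'+s(z-z'))$ and $\delta_j=\eta\langle V^k_j,z-z'\rangle$.
Differentiation gives $\dot q_j=q_j(\delta_j-\sum_lq_l\delta_l)$, so
$\|\dot q\|_1\le2\max_j|\delta_j|\le L\|z-z'\|_\infty$. Integrating over
$s\in[0,1]$, we get $\|y^k(z)-y^k(z')\|_1\le L\|z-z'\|_\infty$. The difference
in the claim equals
\[
 (x-x')^\top Uy^k(z)+{x'}^\top U\big(y^k(z)-y^k(z')\big).
\]
Apply $|v^\top Uw|\le\|v\|_\infty\|U\|_1\|w\|_1$ to each term. \hfill$\square$

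\subsection{Proof of Corollary~\ref{cor:memory}}
By \eqref{eq:tuned}, it is enough to show that $\theta_t\le B-1$. In the first
case, $\theta_t$ is an average of numbers that are at most $B-1$. In the second,
$\theta_t=\E[S\mid S<t]\le\E S=\gamma/(1-\gamma)=B-1$, where $S$ is geometric
with $\mathbb P(S=s)=(1-\gamma)\gamma^s$ for $s\ge0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries for Theorem~\ref{thm:main}}

\begin{lem}[Stability from overlap]\label{lem:stab}
Let $F:\Delta_N\to\R$ be continuous, and let $G:\Delta_N\to\R$ be
$\lambda$-Lipschitz with $\lambda>0$. For $s\in\R^N$, put
\[
 x(s)=\mathbb O_\epsilon\big(F+\langle s,\cdot\rangle\big),\qquad
 \tilde x(s)=\mathbb O_\epsilon\big(F+G+\langle s,\cdot\rangle\big).
\]
Then $\E\|x(\sigma)-\tilde x(\sigma)\|_\infty\le4N\nu\lambda+3\epsilon/\lambda$.
\end{lem}

\noindent\textbf{Proof:}
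Fix $\sigma$, and write $x=x(\sigma)$, $\tilde x=\tilde x(\sigma)$,
$d=\|x-\tilde x\|_\infty$ and $P=F+\langle\sigma,\cdot\rangle$. The overlap
satisfies $\sum_i\min\{x_i,\tilde x_i\}\le1-d$. Indeed, if (say)
$\tilde x_j=x_j-d$, then it is at most $\tilde x_j+\sum_{i\ne j}x_i=1-d$.

Since $\tilde x$ maximizes $P+G$ to within $\epsilon$, we have
$P(\tilde x)\ge P(x)-\lambda d-\epsilon$. Also $P(x)\ge\max P-\epsilon$. Hence
\begin{equation}\label{eq:near}
 \max P-P(v)\le\lambda d+2\epsilon\qquad\text{for both }v\in\{x,\tilde x\}.
\end{equation}

Set $c=2N\lambda$ and fix $i$. The point $w=x(\sigma-ce_i)$ maximizes
$v\mapsto P(v)-cv_i$ to within $\epsilon$. So for both $v\in\{x,\tilde x\}$, by
\eqref{eq:near},
\[
 c\,(w_i-v_i)\le P(w)-P(v)+\epsilon\le\lambda d+3\epsilon .
\]
That is, $x_i(\sigma-ce_i)\le\min\{x_i,\tilde x_i\}+(\lambda d+3\epsilon)/c$.
Summing over $i$ gives
\begin{equation}\label{eq:overlap}
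 \sum_{i=1}^Nx_i(\sigma-ce_i)\le1-d+\frac{\lambda d+3\epsilon}{2\lambda}
 =1-\frac d2+\frac{3\epsilon}{2\lambda}.
\end{equation}
By Proposition~\ref{prop:shift}, the left side of \eqref{eq:overlap} has
expectation at least $(1-\nu c)\sum_i\E[x_i(\sigma)]=1-\nu c$. Therefore
$\E d\le2\nu c+3\epsilon/\lambda=4N\nu\lambda+3\epsilon/\lambda$.
\hfill$\square$

\subsection{Completing the proof of Theorem~\ref{thm:main}}

For $1\le\tau<t\le H+1$, apply Lemma~\ref{lem:stab} with $F=\sum_{r<\tau}u^r$,
$G=\sum_{\tau\le r<t}u^r$ and $\lambda=(t-\tau)\Lambda$. Since $t-\tau\ge1$,
this gives
\begin{equation}\label{eq:move}
 \Lambda\,\E\|x^t-x^\tau\|_\infty\le4N\nu\Lambda^2(t-\tau)+3\epsilon,
\end{equation}
which also holds trivially for $\tau=t$. By Claim~\ref{claim:lip} and the
triangle inequality,
\begin{align*}
 u^t(x^{t+1})-(x^t)^\top Uy^{k_t}(z^t)
 &\le\Lambda\|x^{t+1}-x^t\|_\infty+\Lambda\|x^t-z^t\|_\infty\\
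 &\le\Lambda\|x^{t+1}-x^t\|_\infty
   +\sum_{\tau=1}^t\frac{a_{t-\tau}}{b_t}\,\Lambda\|x^t-x^\tau\|_\infty .
\end{align*}
The weights $a_{t-\tau}/b_t$ sum to one, so by \eqref{eq:move} the right side
has expectation at most $4N\nu\Lambda^2(1+\theta_t)+6\epsilon$. Summing over $t$
and using Proposition~\ref{prop:btl} proves \eqref{eq:general}.

For the stated value of $\nu$, the first two terms of \eqref{eq:general} total
at most
\[
 \Big(\sqrt{50}\,(1+\ln N)+\frac{4}{\sqrt{50}}\Big)
 \Lambda\sqrt{N(H+\overline\Theta)} .
\]
Since $\sqrt{50}+4/\sqrt{50}<8$, this proves \eqref{eq:tuned}. \hfill$\square$

\end{document}
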